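# Estimation without Control: Limits of Adaptive Discounted Control with Known Dynamics and Unknown Cost Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted Markov control models with a known transition law and a cost that depends on observed i.i.d. variables of unknown distribution. For each $\varepsilon\in(0,1/2)$ we construct a deterministic model, with costs in $[0,1]$ and finite action sets of unbounded size, in which estimation succeeds and adaptive control fails. At each state and for every distribution, the empirical model estimates the values of all stationary policies at once, with error $C/\sqrt n$. Yet every adaptive policy has upper average cost at least $1-\varepsilon$ under some distribution for which an informed controller pays at most $\varepsilon$ per stage. For misclassification costs of a countable class $H$, and distributions under which the least one-stage cost tends to zero, we find the exact boundary. All such models admit an asymptotically discount optimal policy if and only if $H$ has finite Littlestone dimension.

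## 1. Introduction

Consider a controlled system whose state and cost at time $t$ are given by
$$x_{t+1}\sim Q(\cdot\mid x_t,a_t),\qquad \bar c(x_t,a_t,\eta_t),\qquad t=0,1,\dots \tag{1}$$
The kernel $Q$ and the function $\bar c$ are known. The variables $\eta_t$ are i.i.d. with unknown distribution $\theta$, and $\eta_t$ is observed after $a_t$ is chosen. The setting looks favourable to adaptive control. The data arrive whatever the controller does, and they reach the state only through the controller's own actions.

Hilgert & Minjárez-Sosa (2009) treat (1) for arbitrary $\theta$ by means of the empirical distribution. They impose an equicontinuity condition, which makes the estimated cost converge simultaneously at all states and actions. They regard this restriction as the price of leaving $\theta$ arbitrary.

A controller, however, occupies one state at a time. It is therefore natural to expect that it suffices to be able to learn the control problem *from each single state*, with a sample size that does not depend on the state. We prove two results on this question.

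The first shows that the expectation is false. We construct a model, with finite but unboundedly large action sets, that can be learned from every state at the rate $n^{-1/2}$, uniformly over all distributions. No adaptive policy, randomized or not, is asymptotically optimal in it for all distributions, and the loss is nearly the largest possible. The reason is that good actions necessarily disclose which observations produced them. The dynamics then lead to states at which those observations are useless.

The second result locates the boundary for misclassification costs of a countable class, under distributions for which the least one-stage cost tends to zero. Learning at a fixed state is governed by the Vapnik–Chervonenkis (VC) dimension. Adaptive control under arbitrary known dynamics turns out to be governed by the Littlestone dimension. In particular, it can fail for thresholds on the integers.

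Section 2 describes the problem and earlier work. Section 3 states and proves the results, and Section 4 contains some remarks.

**Remark 1.1** *We write $\mathbb P(S)$ for the probability measures on a Borel space $S$, $|\cdot|$ for the Euclidean norm or for cardinality, and $[N]$ for $\{1,\dots,N\}$.*

## 2. Adaptive control problems with unknown cost distribution

### 2.1 Markov control models

A model consists of Borel spaces $X,A,S$, admissible action sets $A(x)\subset A$, a kernel $Q$, and a measurable cost $\bar c$ with values in $[0,1]$. For $\theta\in\mathbb P(S)$ put
$$c_\theta(x,a)=\int_S\bar c(x,a,s)\,\theta(ds).$$
The empirical distribution of $n$ independent draws from $\theta$ is denoted by $\theta_n$.

### 2.2 Admissible policies

A policy $\pi$ chooses $a_t\in A(x_t)$, possibly at random, from the past states and actions, the current state, and $\eta_0,\dots,\eta_{t-1}$. It may depend on the whole model, but not on $\theta$. No computational restriction is imposed. The set of deterministic stationary policies is $\mathbb F$.

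### 2.3 Discounted criterion

For $\alpha\in(0,1)$ define
$$V^{(k)}_\theta(\pi,x)=E^{\pi}_{x,\theta}\sum_{t\ge k}\alpha^{t-k}c_\theta(x_t,a_t),\qquad V_\theta=V_\theta^{(0)},\qquad V^*_\theta(x)=\inf_\pi V_\theta(\pi,x).$$

**Definition 2.1** (Schäl, 1987) *A policy is asymptotically discount optimal for $\theta$, from $x$, if $V^{(k)}_\theta(\pi,x)-E^\pi_{x,\theta}V^*_\theta(x_k)\to0$.*

**Remark 2.2** *Let*
$$J_\theta(\pi,x)=\limsup_{T\to\infty} \frac1T\sum_{t<T}E^\pi_{x,\theta}c_\theta(x_t,a_t).$$
*Since $\sum_{k<T}V^{(k)}_\theta=(1-\alpha)^{-1}\sum_{t<T}Ec_\theta(x_t,a_t)+O(1)$, we have*
$$\limsup_k V^{(k)}_\theta(\pi,x)\ge J_\theta(\pi,x)/(1-\alpha). \tag{2}$$
*To bound $J_\theta$ from below we draw $\theta$ at random. If the expected mean cost of the first $T$ stages is at least $\gamma-o(1)$ along a sequence of values of $T$, Fatou's lemma gives a realization of $\theta$ with $J_\theta\ge\gamma$.*

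### 2.4 Overview of earlier work

The principle of estimation and control is due to Kurano (1972) and Mandl (1974). For unknown distributions on Borel spaces, see (Gordienko & Minjárez-Sosa, 1998) and (Hilgert & Minjárez-Sosa, 2006, 2009). The classical failure of the principle comes from lack of identifiability in closed loop (Borkar & Varaiya, 1979), which cannot occur in (1).

The closest results belong to adaptive data analysis, where an analyst chooses each question after seeing earlier answers. Differential privacy allows a sample to be reused (Dwork et al., 2015; Bassily et al., 2016), and our positive result applies that idea.

The lower bounds of Hardt & Ullman (2014) and Steinke & Ullman (2015) identify sample points and then disable them. We follow this plan, but their attacks do not apply to (1). Their analyst holds secret information about the distribution and asks at least quadratically many questions. In (1) the analyst is the known kernel $Q$, which is the same for all $\theta$, and a new observation arrives with every question. For analysts without secret information, Elder (2016) gives obstructions to particular estimation methods, and Nissim et al. (2023) prove hardness for computationally bounded estimators under cryptographic assumptions. Our lower bounds are unconditional and cover all policies.

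Detecting sample points through inner products goes back to fingerprinting arguments; see (Bun et al., 2014) and, for optimization, (Attias et al., 2024). The relation between privacy, thresholds and the Littlestone dimension is due to Bun et al. (2015), Alon et al. (2019), who use Ramsey theory, and Bun et al. (2020). Undoing erroneous steps, as in §3.5, is a device from interactive coding (Schulman, 1996).

## 3. Limits of adaptive control with known dynamics

Our main result is the following.

**Theorem 3.1** *For each $\varepsilon\in(0,1/2)$ there is a model with countable $X$, finite sets $A(x)$, deterministic $Q$, compact metrizable $S$, and cost continuous in $s$, together with a state $x_0$, such that the following hold for every $\alpha\in(0,1)$.*

*a) There is $C=C(\varepsilon,\alpha)$ such that, for all $n$,*
$$\sup_{\theta\in\mathbb P(S)}\ \sup_{x\in X}\ E\sup_{f\in\mathbb F}\big|V_{\theta_n}(f,x)-V_\theta(f,x)\big|\le \frac C{\sqrt n}. \tag{3}$$

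*b) For every policy $\pi$ there is $\theta$ with*
$$\sup_x\min_{a\in A(x)}c_\theta(x,a)\le\varepsilon\qquad\text{and}\qquad J_\theta(\pi,x_0)\ge1-\varepsilon .$$
*Consequently*
$$\limsup_k\big[V^{(k)}_\theta(\pi,x_0)-E^\pi_{x_0,\theta}V_\theta^*(x_k)\big]\ge\frac{1-2\varepsilon}{1-\alpha}.$$

By (3), the optimal policy of the empirical model has expected loss at most $2C/\sqrt n$ from any prescribed state. The model also satisfies Assumption 2.3 of (Hilgert & Minjárez-Sosa, 2009), with weight function 1.

For the second result, let $H$ be a nonempty countable class of functions from a countable set $Y$ to $\{0,1\}$. Its *Littlestone dimension* is the supremum of the depths of complete binary trees, with nodes labelled by points of $Y$, in which every branch agrees with some member of $H$.

A model is *of type $H$* if $A(x)=H$ and
$$\bar c(x,a,s)=1\{a(y)\ne b\},\qquad (y,b)=\varphi(x,s),$$
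for a known measurable map $\varphi$. We call $\varphi(x,s)$ the *example* at $(x,s)$. Given $x_0$, call $\theta$ *asymptotically realizable* if $E^\pi_{x_0,\theta}\inf_ac_\theta(x_t,a)\to0$ for every $\pi$.

**Theorem 3.2** *a) If $H$ has finite Littlestone dimension, every model of type $H$ has a policy such that*
$$\sup_{\theta,x}E^\pi_{x,\theta}\big[c_\theta(x_t,a_t)-\inf_ac_\theta(x_t,a)\big]\to0 .$$
*This policy is asymptotically discount optimal for every asymptotically realizable $\theta$.*

*b) Otherwise there are a model of type $H$, with countable $X$ and deterministic $Q$, and a state $x_0$, from which every policy fails to be asymptotically discount optimal for some asymptotically realizable $\theta$.*

### 3.1 Preliminaries

We use four groups of known facts.

**(F1)** Given points $s_1,\dots,s_n$ and independent uniform signs $\sigma_i$, let $R(\mathcal G)=E\sup_{g\in\mathcal G}n^{-1}\sum_i\sigma_ig(s_i)$.

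- Linear functionals of norm at most 1, evaluated at Hilbert space vectors of norm at most $B$, have $R\le B/\sqrt n$.
- If $G$ is $L$-Lipschitz, the class $\{G(g_1,\dots,g_N):g_j\in\mathcal G_j\}$ has $R\le\sqrt2L\sum_jR(\mathcal G_j)$ (Maurer, 2016).
- A union of $N$ classes of $[0,1]$-valued functions has $R\le\max_jR(\mathcal G_j)+\sqrt{2\log N/n}$, by bounded differences.
- If $0\in\mathcal G$, symmetrization gives $E\sup_{g\in\mathcal G}|\int g\,d(\theta_n-\theta)|\le4ER(\mathcal G)$.

**(F2)** (Ghazi et al., 2021, with the agnostic reduction of Alon et al., 2020.) Let $H$ have finite Littlestone dimension and let $\varepsilon>0$. For every $\delta\in(0,1)$ there is a randomized rule from $n_0$ examples to $H$, with $n_0$ bounded by a polynomial in $\log(1/\delta)$, that has two properties.

- On i.i.d. examples from any distribution, its expected error exceeds the infimum over $H$ by at most $\varepsilon$.
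- Its output laws $\mu,\mu'$ on inputs differing in one example satisfy $\mu(B)\le e\mu'(B)+\delta$ for all $B$.

**(F3)** (Shelah and Hodges; see Alon et al., 2019.) If $H$ has infinite Littlestone dimension, then for every $N$ there are $y_1,\dots,y_N\in Y$ and $h_1,\dots,h_N\in H$ with $h_i(y_j)=1\{i\le j\}$.

**(F4)** (Hindman & Strauss, 2012, Chapters 1–4.) The ultrafilters on a discrete semigroup $W$ form a semigroup $\beta W$, with product defined by
$$\lim_{w\to pq}F(w)=\lim_{u\to p}\lim_{v\to q}F(uv)\qquad(F\text{ bounded}).$$
A surjective homomorphism of discrete semigroups induces a surjective homomorphism of these semigroups. Moreover, $\beta W$ has a smallest two-sided ideal. If $p,q$ belong to it, then $p\,\beta W$ and $\beta W q$ are minimal right and left ideals, containing $p$ and $q$ respectively, and their intersection is a group.

### 3.2 Construction of the model

At each stage the controller must approximate a hidden unit vector from noisy copies. Its answer then correlates with the noise in the observations it used. At later stages it is charged unless it reports these correlations accurately, and the reports steer the system away from those observations. Finer correlations are requested, and acted upon, only after longer delays. These delays make (3) possible.

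Fix a power of two $m\ge15/\varepsilon$. Divide time into epochs of lengths $m^{j^2}$, $j\ge1$. We describe one epoch, of length $K$, with stages numbered $1,\dots,K$. At most $2K$ observations have been made by its end. Put $\Lambda=4K$.

**Labels.** A *scale* is a power of two $q\ge m$, and all sums over $q$ are over scales. The *cells* of scale $q$ are the $q^{10}$ equal half-open subintervals of $[0,1)$. Let $C_q(u)$ be the one containing $u$.

Labels form a finite tree, and each label $k$ has a scale $q_k$. The root $o$ has scale $m$. A label is *inner* if $q_k\le\Lambda$. The children of an inner label $k$ are the pairs $(k,C)$, where $C$ is a cell of some scale $q\in[q_k^{12},\Lambda^{12}]$, and this child has scale $q$. Other labels have no children.

There are at most $q^{11}$ labels of scale $q$. Indeed, non-root labels have $q\ge m^{12}$, and induction bounds their number by $2q^{10}q^{11/12}\le q^{11}$.

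**Frames.** A *frame* is an orthonormal family $(e_k)$ in $\mathbb R^d$ indexed by the labels. The dimension $d$ depends on the epoch and is chosen in Lemma 3.4. For inner $k$ and $u\in[0,1)$ define
$$v_k(u)=e_k+\sum_{q_k^{12}\le q\le\Lambda^{12}}\frac{q_k^{40}}{q}\,e_{(k,C_q(u))}. \tag{4}$$
Then $|v_k(u)|\le3q_k^{28}$. If $|b|\le1$, Bessel's inequality at each scale gives
$$\Big(\int_0^1\langle b,v_k(u)-e_k\rangle^2du\Big)^{1/2}\le\sum_{q\ge q_k^{12}}q_k^{40}q^{-6}\le2q_k^{-32}. \tag{5}$$

**Masks.** A *mask* $M$ specifies, for each scale $q\le\Lambda$, a set of at most $4q^8$ cells of that scale. It *bars* $u$ from $k$ if $u$ lies in one of its cells of scale at least $q_k^{12}$. The barred set depends on $k$ only through $q_k$, and its length is at most $8q_k^{-24}$.

**Observations.** A point $s\in S$ has a coordinate $s^M_k\in\mathbb R^d$, with $|s_k^M|\le3q_k^{28}$, for every epoch, mask $M$ and inner label $k$. Thus $S$ is a countable product of compact balls.

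Choose a frame $(e_k^M)$ for each epoch and mask. These frames determine a *frame distribution* $\theta$: draw $u$ uniformly from $[0,1)$, and set
$$s_k^M=\begin{cases}0&\text{if $M$ bars $u$ from $k$},\\ v_k^M(u)&\text{otherwise.}\end{cases}$$
The model itself does not depend on the frames.

**Actions and states.** At stage $t$ let $I_t$ be the set of pairs $(r,k)$, with $1\le r<t$ and $k\ne o$ inner, such that
$$q_k/m\le t-r\le q_k .$$
An action is a pair $(b_t,\tau_t)$. Here $b_t\in\mathbb R^d$ has $|b_t|\le1$, and the *report* $\tau_t\in\mathbb R^{I_t}$ satisfies $\sum_k\tau_t(r,k)^2\le1$ for each $r$. We restrict actions to a fixed finite $1/m$-net of this compact set, in the norm
$$\Big(m^8|b|^2+\sum_{(r,k)\in I_t} q_k^8\tau(r,k)^2\Big)^{1/2}.$$
The state is the epoch number together with the list of actions taken so far in that epoch. Transitions append the action, or start the next epoch. The state $x_0$ is the start of the first epoch.

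The state determines a mask $M_t$. A cell $C$ of scale $q$ belongs to $M_t$ if
$$|\tau_j(r,(k,C))|\ge\tfrac12q^{-3}\quad\text{for some } r,\ k\text{ and } j\text{ with } q/m\le t-j\le q. \tag{6}$$
There are at most $q$ choices of $j$, then $q$ choices of $r$, then $4q^6$ labels that satisfy (6). Hence $M_t$ is a mask.

**Cost.** At stage $t$ let $\bar c=1-\exp(-D_t(s))$, where
$$D_t(s)=m^8\big(\langle b_t,s_o^{M_t}\rangle-1\big)^2+\sum_{(r,k)\in I_t}q_k^8\big(\langle b_r,s_k^{M_r}\rangle-\tau_t(r,k)\big)^2. \tag{7}$$

For a frame distribution, let $\Delta_t$ be the square root of (7) with each $s_k^M$ replaced by $e_k^M$. Call stage $t$ *accurate* if $\Delta_t\le m/2$. At an accurate stage,
$$\langle b_t,e_o^{M_t}\rangle\ge\tfrac34,\qquad |\tau_t(r,k)-\langle b_r,e_k^{M_r}\rangle|\le\tfrac12q_k^{-3}\quad\text{for }(r,k)\in I_t. \tag{8}$$

**Lemma 3.3** *Let $\theta$ be a frame distribution. At every state some action has $c_\theta\le2/m$. At an inaccurate stage, $c_\theta\ge1-2/m$.*

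**Proof.** For each scale $q$, the terms of (7) with $q_k=q$ involve at most $q$ masks. So the set of $u$ barred from a coordinate used in (7) has length at most $\sum_q8q^{-23}\le16m^{-23}$.

For any other $u$, the triangle inequality bounds $|\sqrt{D_t}-\Delta_t|^2$ by the sum of $q_k^8\langle b_r,v_k^{M_r}(u)-e_k^{M_r}\rangle^2$ over $I_t\cup\{(t,o)\}$. By (5), this sum has integral at most
$$\sum_q q\cdot q^{11}\cdot q^8\cdot4q^{-64}\le8m^{-44}.$$
By Markov's inequality, $|\sqrt{D_t}-\Delta_t|\le1/m$ outside a set of length $1/m$. If $\Delta_t>m/2$, it follows that $c_\theta\ge(1-1/m)^2$.

The choice $b_t=e_o^{M_t}$, $\tau_t(r,k)=\langle b_r,e_k^{M_r}\rangle$ satisfies the norm constraints and has $\Delta_t=0$. The nearest point of the net has $\Delta_t\le1/m$, so its cost is at most $1/m+4/m^2\le 2/m$. ■

From now on the frames are independent and uniformly distributed, and the policy is arbitrary. Let $u_i$ be the uniform variable behind $\eta_i$, where $i$ ranges over the observations made by the end of the epoch.

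Let $\hat v_k(u)$ be the coordinate vector of (4) in the frame. It does not depend on the frame. Let $L^M$ be the span of those $\hat v_k(u_i)$ for which $M$ does not bar $u_i$ from $k$.

**Lemma 3.4** *The dimension $d$ can be chosen, independently of the policy, so that with probability at least $1-1/m$ the following holds for all $t\le K$: the vector $(\langle b_t,e_k^{M_t}\rangle)_k$ lies within $\Lambda^{-3}$ of $L^{M_t}$.*

**Proof.** Let $\nu$ be the number of labels. Fix $M$ and regard its frame as an isometry $U:\mathbb R^\nu\to\mathbb R^d$. Condition on the $u_i$, all other frames, the random numbers used by the policy, and the restriction of $U$ to $L^M$. These determine the observations, and hence every $b_t$.

By rotation invariance, the restriction of $U$ to $(L^M)^\perp$ is conditionally a uniform isometry into $(UL^M)^\perp$. Therefore
$$E\,\mathrm{dist}(U^\top b_t,L^M)^2\le\nu/(d-\nu).$$
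Apply Markov's inequality and sum over all $t$ and all masks. Their number does not depend on $d$. ■

The next lemma shows that an accurate action exposes many observations, even if the controller uses other coordinates of its data to cancel the correlations.

**Lemma 3.5** *On the event of Lemma 3.4, let $t$ be accurate. There are an inner label $k$, of scale $\kappa$, and a probability vector $(p_i)$ on the observations, with these properties:*

*a) if $p_i>0$, then $M_t$ does not bar $u_i$ from $k$;*

*b) $p_i\le2\kappa^{-25}$ for all $i$;*

*c) if $\kappa^{12}\le q\le\Lambda$ and $p_i\ge3\kappa^{-37}q^{-2}$, then $|\langle b_t,e^{M_t}_{(k,C_q(u_i))}\rangle|\ge q^{-3}$.*

**Proof.** Let $y$ be the projection of $(\langle b_t,e_k^{M_t}\rangle)_k$ on $L^{M_t}$, so that $|y|\le1$. Write $y=\sum_{i,k}\lambda_{ik}\hat v_k(u_i)$, with $\lambda_{ik}=0$ if $u_i$ is barred from $k$ or if $k$ is not inner. Put $\lambda_k=\sum_i\lambda_{ik}$. For a child $(k,C)$ of scale $q$, (4) gives
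$$y_o=\lambda_o,\qquad y_{(k,C)}=\lambda_{(k,C)}+\frac{q_k^{40}}q\sum_{i:\,u_i\in C}\lambda_{ik}. \tag{9}$$

By (8), $\lambda_o\ge m^{-3}$. Descending the tree, we find a label $k$ with $|\lambda_k|\ge q_k^{-3}$ all of whose children $k'$ have $|\lambda_{k'}|<q_{k'}^{-3}$. This label is inner. Put $\kappa=q_k$, and assume $\lambda_k>0$, replacing $y$ by $-y$ if necessary.

Divide a unit mass among the cells of scale $\kappa^{12}$, then among their subcells, scale by scale up to $\Lambda^{12}$, and finally among the indices $i$. At each division, give each piece a share proportional to the positive part of its sum of the $\lambda_{ik}$. These positive parts add up to at least the sum for the parent. By induction, each piece receives at most its positive part divided by $\lambda_k$.

Let $p_i$ be the final masses. If $p_i>0$ then $\lambda_{ik}>0$, which proves a). Moreover, each cell in the division that contains $u_i$ has sum at least $\kappa^{-3}p_i$. By (9),
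$$|y_{(k,C_q(u_i))}|\ge\kappa^{37}p_i/q-q^{-3}.$$
Taking $q=\kappa^{12}$ proves b). Under the hypothesis of c), the right side is at least $2q^{-3}$, while the projection error is at most $\Lambda^{-3}\le q^{-3}$. ■

### 3.3 Proof of Theorem 3.1

**Proof of part a).** Fix $x$ and $h\ge0$, and put $g=m(h+1)$. Let $\mathcal G_{x,h}$ consist of $0$ and all functions $\bar c(x',a',\cdot)$ with $x'$ reachable from $x$ in exactly $h$ steps. We bound $R(\mathcal G_{x,h})$ at arbitrary points of $S$.

By (6), during these $h+1$ stages the cells of scale $q>mh$ in the masks are determined by $x$. There are at most $2g^{10}$ cells of the other scales. Thus at most $2^{g^{11}}$ sequences of masks are possible. Fix one of them.

Call a term of (7) *old* if its vector $b_r$ was chosen before $x$ was reached, and *new* otherwise.

The old terms contribute to $e^{-D_t}$ a factor $\exp(-|\psi(s)-\tau|^2)$, where the map $\psi$ is determined by $x$ and only $\tau$ varies. The Gaussian kernel is an inner product of unit vectors in a Hilbert space. So this class of factors has $R\le n^{-1/2}$, however many old terms there are.

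A new term has $t-r\le h$, and hence $q_k\le g$. There are at most $2(h+1)g^{11}\le g^{12}$ new terms. Each is the square of a function $q_k^4(\langle b,s_k^M\rangle-\tau)$ with $|b|,|\tau|\le1$. Each such class has $R\le4g^{32}/\sqrt n$.

The map $(z,w)\mapsto1-ze^{-|w|^2}$ is 2-Lipschitz for $z\in[0,1]$. By (F1), the class with fixed masks has $R\le15g^{44}/\sqrt n$. Taking the union gives $R(\mathcal G_{x,h})\le16g^{44}/\sqrt n$.

Under any $f\in\mathbb F$, the cost function $h$ steps after $x$ belongs to $\mathcal G_{x,h}$. Symmetrization now yields (3), with
$$C=64m^{44}\sum_{h\ge0}\alpha^h(h+1)^{44}.$$

**Proof of part b).** Work in one epoch, on the event of Lemma 3.4. We show that few stages are accurate.

Call an accurate stage $t$ *regular* if, for every $0\le r<t$, the interval $(r,t]$ contains at least $8(t-r)/m$ accurate stages. At most $8K/m$ accurate stages are irregular. To see this, take the last irregular one, remove an interval witnessing its irregularity, and repeat to the left. The removed intervals are disjoint, they cover the irregular stages, and accurate stages have density below $8/m$ in each.

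At each regular stage take $k,\kappa,p$ from Lemma 3.5. Since there are at most $2K$ observations, part b) of the lemma gives $\kappa^{25}\le4K$, so $\kappa^{12}\le\Lambda$.

For each $i$ with $p_i\ge3\kappa^{-37}\Lambda^{-2}$, let $q$ be the least scale with
$$q\ge\kappa^{12}\quad\text{and}\quad p_i\ge3\kappa^{-37}q^{-2},$$
and charge $p_i$ to an *account* $(i,\kappa,q)$. The uncharged mass is at most $6K/\Lambda^2\le1/2$. A single charge is at most $2\kappa^{-25}$ if $q=\kappa^{12}$. Otherwise it is at most $12\kappa^{-37}q^{-2}$, by minimality of $q$.

We claim that the account $(i,\kappa,q)$ is charged at most $q$ times. If not, it is charged at two stages $r<t$ with $t-r\ge q$. Let $q'$ be the least power of two with $q'\ge t-r$. Then $q\le q'<2(t-r)\le\Lambda$. Let $k$ be the label used at stage $r$, and put $k'=(k,C_{q'}(u_i))$. Lemma 3.5c) gives
$$|\langle b_r,e^{M_r}_{k'}\rangle|\ge q'^{-3}.$$
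Since $t$ is regular, $(r,t]$ contains more than $4q'/m$ accurate stages. One of them, say $j$, has both $j-r$ and $t-j$ in $[q'/m,q']$. Thus $(r,k')\in I_j$, and (8) gives $|\tau_j(r,k')|\ge q'^{-3}/2$.

By (6), the cell $C_{q'}(u_i)$ belongs to $M_t$. So $M_t$ bars $u_i$ from every label of scale $\kappa$. This contradicts Lemma 3.5a) at stage $t$, and the claim follows.

The total charge to the accounts of one observation is therefore at most
$$\sum_{\kappa\ge m}\Big(2\kappa^{-13}+\sum_{q>\kappa^{12}}12\kappa^{-37}q^{-1}\Big)\le\frac1m .$$
Each regular stage charges at least $1/2$, so there are at most $4K/m$ regular stages. Hence at most $12K/m$ stages are accurate.

By Lemmas 3.3 and 3.4, the expected cost of the epoch is at least
$$K(1-1/m)(1-12/m)(1-2/m)\ge K(1-\varepsilon).$$
The preceding epochs have total length $o(K)$. Remark 2.2 therefore gives a frame distribution with $J_\theta(\pi,x_0)\ge1-\varepsilon$. By Lemma 3.3, $\min_ac_\theta(x,a)\le\varepsilon$ at every state, so $V^*_\theta\le\varepsilon/(1-\alpha)$. The last assertion follows from (2). ■

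### 3.4 Classification costs: a lemma on words

For thresholds there is no inner product with which to detect the observations used. Instead we attach to each possible threshold a vote, in which a few individuals are in the minority. The difficulty is that the controller sees in advance how its own sample votes at every threshold. It must nevertheless be unable to find a good threshold at which its whole sample is in the majority.

Let $N>2(n+1)$. Let $\Sigma$ be the set of *letters* in $\{0,1\}^N$ whose less frequent bit occurs exactly $n+1$ times. For $i\in[N]$, let $\Sigma_i$ contain the letters whose $i$th coordinate is that minority bit. Put $\Sigma_0=\Sigma_{N+1}=\Sigma$.

A *layout* is a sequence of nonempty words
$$w_0,\ w_1^-,w_1^+,\ \dots,\ w_N^-,w_N^+,\ w_{N+1},$$
in which the words with index $i$ are over $\Sigma_i$. Let $w$ be their concatenation. For $i\in[N]$, the *territory* of $i$ is the set of positions occupied by $w_i^-w_i^+$, and $z_i$ is the last position of $w_i^-$.

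For $I\subset J\subset[N]$, the *$(I,J)$-view* consists of the positions $(z_i)_{i\in I}$ and the word $w$ with each letter restricted to $J$. A position *escapes* if it lies in the territory of some $i\in[N]\setminus I$.

**Lemma 3.6** *For every $\delta>0$ there is a finitely supported distribution on layouts with the following property. If $I\subset J$ and $|J|\le n$, then every randomized rule that names a position, or abstains, on the basis of the $(I,J)$-view names an escaping position with probability at most $\delta$.*

**Proof.** Choose an ultrafilter $p_i$ in the smallest ideal of $\beta\Sigma_i^+$, where $\Sigma_i^+$ is the semigroup of nonempty words over $\Sigma_i$. For a bounded function of layouts, consider the iterated limit in which each word with index $i$ tends to $p_i$, the leftmost limit being outermost. We first show that the escape probability of any rule has iterated limit zero.

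*Restriction.* Restriction to $J$ maps each $\Sigma_i$ onto $\{0,1\}^J$. Indeed, given a pattern on $J$, declare its value at $i$ to be the minority bit, choosing either bit if $i\notin J$. At most $n+1$ coordinates are then required to carry this bit, and the letter can be completed outside $J$.

Let $W$ be the semigroup of nonempty words over $\{0,1\}^J$. The preimage of the smallest ideal of $\beta W$ is a nonempty ideal of $\beta\Sigma_i^+$. Hence the image $\bar p_i$ of $p_i$ lies in the smallest ideal of $\beta W$.

*One gap.* The escaping positions form gaps between consecutive elements $i<j$ of $I\cup\{0,N+1\}$. Fix a nonempty gap. Let $g$ be the restricted word occupying it, and let $u,v$ be the restrictions of the layout words immediately before and after it.

Fix all words before $u$, and take the limits in all words after $v$. The view depends on $u,g,v$ only through their concatenation. We thus obtain a subprobability $\mu_{ugv}$ on the positions of $ugv$, which depends only on this concatenation. We must show that
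$$\gamma:=\lim_{u\to\bar p_i}\lim_{g\to q}\lim_{v\to\bar p_j}\mu_{ugv}(\text{positions of }g)$$
is zero, where $q$ is the product of the ultrafilters belonging to the gap.

By (F4), $\bar p_iq\bar p_j$ lies in the group $\bar p_i\,\beta W\cap\beta W\bar p_j$. Let $r$ be its inverse there, and let $e$ be the identity. Minimality gives $e\,\beta W=\bar p_i\,\beta W\ni\bar p_i$, so $e\bar p_i=\bar p_i$. Likewise $\bar p_je=\bar p_j$. Therefore $\xi=\bar p_jr\bar p_i$ satisfies
$$\bar p_i\,q\,\xi=\bar p_i,\qquad \xi\,q\,\bar p_j=\bar p_j. \tag{10}$$

Consider the words $u\,g_1\,v_1\,g_2\cdots v_{M-1}\,g_M\,v$, with limits along $\bar p_i,q,\xi,q,\dots,\xi,q,\bar p_j$. By (10), the ultrafilters before any $g_l$ multiply to $\bar p_i$, and those after it multiply to $\bar p_j$. So the positions of each $g_l$ have limiting mass $\gamma$. These $M$ sets are disjoint, whence $M\gamma\le1$. Since $M$ is arbitrary, $\gamma=0$.

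*A finite distribution.* Choose a rule for every pair $(I,J)$. By what we have shown, there is a layout on which the sum of their escape probabilities is below $\delta$.

The set of such families of rules is a product of finite-dimensional simplices, so it is compact and convex. For a fixed layout, the sum is a continuous affine function of the family. By compactness, finitely many layouts suffice for all families. The minimax theorem gives a distribution on these layouts under which the expected sum is at most $\delta$ for every family. ■

### 3.5 Proof of Theorem 3.2

**Proof of part a).** Fix $\varepsilon>0$ and a large power of two $T$. Take the rule (F2) with $\delta=1/T$. Arrange observations from $\eta_{T/2},\dots,\eta_{T-1}$ in $n_0$ columns of length $M=\lfloor T/(2n_0)\rfloor$. At each time $t\in[T,2T)$, draw one entry from each column independently, apply $\varphi(x_t,\cdot)$ to the entries drawn, and play the output of the rule. Earlier periods use earlier observations, so $x_T$ is independent of the array.

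Change one entry of the array. At any state, the two action laws are $\nu+(\mu-\nu)/M$ and $\nu+(\mu'-\nu)/M$, where $\nu$ is the law given that this entry is not drawn. By (F2), $\sum_a(\mu(a)-e\nu(a))^+\le\delta$. Treating the cases $\mu(a)\le2e\nu(a)$ and $\mu(a)>2e\nu(a)$ separately, we get
$$\sum_a\Big(\sqrt{\nu(a)+(\mu(a)-\nu(a))/M}-\sqrt{\nu(a)}\Big)^2\le\frac{20}{M^2}+\frac{2\delta}M\le\frac{22}{M^2}.$$
The same holds for $\mu'$. So the two action laws have Hellinger affinity at least $1-44/M^2$.

Since $Q$ is common to both, these bounds multiply along the trajectory. The two laws of $x_t$ are therefore within $10\sqrt T/M$ in total variation.

Now condition on the indices drawn at time $t$, and generate $x_t$ with those $n_0$ entries replaced by independent copies. This makes $x_t$ independent of the entries supplied to the rule. It changes their joint law by at most $10n_0\sqrt T/M$. Thus
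$$E\big[c_\theta(x_t,a_t)-\inf_ac_\theta(x_t,a)\big]\le\varepsilon+O(n_0^2/\sqrt T).$$
Letting $\varepsilon$ decrease sufficiently slowly with $T$ proves the first assertion.

For asymptotically realizable $\theta$ it follows that $V^{(k)}_\theta\to0$. Since $0\le EV_\theta^*(x_k)\le V_\theta^{(k)}$, the policy is asymptotically discount optimal.

**Proof of part b).** We construct a model and a random $\theta$ for which the least one-stage cost tends to zero uniformly along all trajectories, while every policy has $J_\theta>0$ for some realization. By (2), this suffices.

Suppose first that $H$ has infinite VC dimension. Let the state be the time. For each $t$, label a shattered set of $2t+2$ points by fair coins. Let each observation contain a uniform labelled point from each set, and at time $t$ use the point from the $t$th set. The least cost is zero. The controller has seen at most half of these labels, so its expected cost is at least $1/4$, and Remark 2.2 applies.

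Now let $H$ have finite VC dimension $D$, and put $B=2D$. For every $L$ there are points $y_0,\dots,y_L$ such that:

- for each $0\le z\le L$, some $a\in H$ has $a(y_j)=1\{j>z\}$;
- every $a\in H$ has at most $B$ *switches*, that is, indices $j$ with $a(y_j)\ne a(y_{j+1})$.

To obtain them, take a long sequence from (F3) without its last point. By Ramsey's theorem, pass to a subsequence on which $H$ omits the same pattern on all increasing $(D+1)$-tuples. A function with $2D+1$ switches would realize that pattern.

*Epochs and tags.* The state is the list of all past actions. Put $\rho=1/(4(B+2))$. The epoch $[T,2T)$, for $T$ a power of two, has $K=\lfloor T/(B+2)\rfloor$ rounds of $B+2$ stages. Stages outside rounds use a fixed example that some action classifies correctly.

Put $n=2T$ and $N=4T^2(n+1)$. For each epoch, an observation carries a *tag*. It is $0$ with probability $1-\rho$, and otherwise uniform on $[N]$.

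*Records and layouts.* Each round extracts some bits and positions from the actions, as described below. The *record* at the start of round $r$ lists those extracted earlier in the epoch. It ranges over a finite set $\mathcal R_r$.

Given $\mathcal R_r$, take the distribution of Lemma 3.6 with $\delta=1/(BK|\mathcal R_r|)$. Let $L$ bound the lengths of its layouts, and choose $y_0,\dots,y_L$ for this round. Positions extracted in this round lie in $[L]$, so $\mathcal R_{r+1}$ is finite. Draw an independent layout for each record in $\mathcal R_r$. These layouts determine $\theta$.

A record also determines a stack, which is empty at the start of the epoch. An entry consists of an earlier record, positions $j_1,\dots,j_B$, and bits $b_1,\dots,b_B$. It refers to the letters at these positions in the layout of that earlier record. A position beyond the end is read as the last position.

An entry is *sound* if each $b_l$ is the majority bit of its letter, and the stack is sound if all its entries are. A tag $i\in[N]$ is *alive* if, in every entry, each $b_l$ equals the $i$th coordinate of its letter.

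For every record, an observation with tag $i\ge1$ contains the $i$th coordinates of all letters of the layout. It also contains $z_i$ if $i$ is alive at that record. An observation with tag $0$ contains nothing else about the epoch.

*A round.* An observation with tag $i\ge1$ supplies the following examples. In all cases not listed, the example is $(y_0,0)$.

1. The example is $(y_1,1\{i\text{ is alive}\})$. If the action has $a(y_1)=0$, the top entry of the stack, if any, is removed, and steps 2 and 3 are replaced by idle stages.
2. If $i$ is alive, the example is $(y_{z_i},1\{i>N/2\})$. From the action extract positions $j_1,\dots,j_B\in[L]$ that include all its switches $j\ge1$.
3. For $l=1,\dots,B$, the example is $y_1$, labelled by the $i$th coordinate of the letter at $j_l$. Set $b_l=a(y_1)$. Then push the resulting entry.

With a sound stack, at most $KB(n+1)\le N/(4T)$ tags are not alive. With an unsound stack, at most $n+1$ are alive. Hence at every state of the epoch some action has cost at most $1/(4T)$.

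*Faulty rounds.* Call each of the following a *mistake*:

- in step 1, an answer $a(y_1)$ different from the indicator that the stack is sound;
- in step 2, with a sound stack, an action that is constant on $y_{z_1},\dots,y_{z_N}$;
- in step 3, an answer equal to the minority bit.

Every mistake has $c_\theta\ge\rho/4$.

At the time of step 2, let $J$ be the set of nonzero tags observed so far, and let $I$ be the set of those that are alive. Call the round *faulty* if it contains a mistake or if some $j_l$ escapes.

Fix a record. Condition on the tags, all other layouts, and the random numbers of the policy. The sets $I,J$ for this record are then fixed, and the observations made so far depend on its layout only through the $(I,J)$-view. This includes the information stored for later records, because whether $i$ is alive depends only on $i$th coordinates.

Apply Lemma 3.6 to the rule that names $j_l$ if step 2 is reached with this record, and abstains otherwise. Summing over $l$, records and rounds, the expected number of rounds with an escape is at most 1.

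*Counting.* Let $F$ be the number of faulty rounds. A non-faulty round with an unsound stack removes an entry. That entry was pushed in a faulty round, because a non-faulty push leaves the whole stack sound. So there are at most $F$ such rounds.

A non-faulty round with a sound stack pushes a sound entry, which we call *good*. Its action has a switch in $[z_1,z_N)$, and this position lies in the territory of some $i\in I$. That observed tag is in the minority there. It was alive before the push and is not alive after it.

There are at least $K-2F$ good pushes, and only a faulty round can remove a good entry. So at least $K-3F$ good entries remain at the end of the epoch, and they correspond to distinct observed tags. The expected number of nonzero observed tags is at most $2\rho T$. Since $K\ge4\rho T-1$, we obtain
$$EF\ge(2\rho T-1)/3.$$
The expected cost of the epoch is therefore at least $(\rho/4)(EF-1)\ge\rho^2T/6-O(1)$. Remark 2.2 gives $\theta$ with $J_\theta(\pi,x_0)\ge\rho^2/12$. ■

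## 4. Concluding remarks

Theorem 3.1 shows that the uniform convergence used by Hilgert & Minjárez-Sosa (2009) cannot in general be weakened by taking the supremum over states outside the expectation. This remains so with a parametric rate, valid for all stationary policies and all distributions, and with any method of control. The obstruction is due to feedback: if $Q$ does not depend on the action, then $x_t$ is independent of the data and (3) applies at $x_t$.

The models above are built for the purpose. The action sets in Theorem 3.1 grow without bound, and we have not optimized the constants. The unfavourable distribution depends on the policy, as it must, but it stays fixed throughout the infinite horizon.

Theorem 3.2 gives an exact criterion only for misclassification costs and asymptotically realizable distributions. We do not know a corresponding criterion for general real-valued costs under known dynamics.
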